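\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\alg}{\textsf{PRONTO}}
\newcommand{\Agg}{\textsf{Agg}}
\newcommand{\spr}{\operatorname{sp}}

\title{Distributed Newton Can Resist Byzantine Workers\\ at Any Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a distributed second order algorithm, \alg{} (PRObed NewTOn), whose Byzantine tolerance, convergence rate and error floor do not depend on the condition number $\kappa$. It uses one round per iteration, $O(d)$ numbers per worker per round, and no data at the center. When the local Hessians are spectrally close, it converges at a linear-quadratic rate in the Hessian norm for every fixed fraction $\alpha<1/2$ of Byzantine workers. In contrast, the bound for \textsf{COMRADE} \cite{comrade} contracts only when $\alpha=O(1/\kappa)$, and later guarantees \cite{zhou,zhu,gaucher} also deteriorate polynomially with $\kappa$. The main tool is a polynomial time robust mean estimator for a norm that the center does not know. Each worker describes the norm by a constant number of random vectors, and the center filters these together with the updates. We show that our error floor is optimal up to a factor depending only on $1-2\alpha$. We also show that any rule that sees only the local gradients and Newton directions of one iteration can miss this floor by a factor of order $\sqrt\kappa$.
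\end{abstract}

\section{Introduction}
In data parallel learning, $m$ worker machines hold the training data and a center machine combines their messages into a model. Such a system has two difficulties. Communication is slow, so there should be few rounds and short messages. Also, a fraction $\alpha$ of the workers may be Byzantine, meaning that they may send anything.

Newton-type methods address the first difficulty because they work in the geometry of the Hessian, where the condition number $\kappa$ plays no role. Robust aggregation addresses the second, but it recognizes outliers by Euclidean distance. The two do not fit together: a message that looks harmless in the Euclidean norm can be $\sqrt\kappa$ times too long in the Hessian norm. The center cannot simply change norms. It has no Hessian, it does not know whose Hessian to trust, and collecting them costs $d^2$ numbers per worker.

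Ghosh, Maity and Mazumdar \cite{comrade} gave the first Byzantine-robust Newton method, \textsf{COMRADE}. In their Theorem~2 the linear coefficient is at least $\sqrt8\,\kappa\alpha$, so contraction requires $\alpha=O(1/\kappa)$. With $s$ samples per worker, their error floor is of order $(1+\alpha\sqrt\kappa)/\sqrt s$, which does not improve as workers are added. They conjectured that a more elaborate defense could weaken the dependence of $\alpha$ on $\kappa$. In this work we remove that dependence.

\paragraph{Our Contributions:}
Let $H$ be the Hessian at the minimizer $w^*$, and suppose that the local Hessians there approximate $H$ within a factor $1\pm\eta$. Let $E_t$ be the largest $H$-distance from $w^*$ to the iterate of a good worker. For fixed $\alpha<1/2$, Theorem~\ref{thm:main} shows that near $w^*$, with high probability,
\[
E_t\le D\quad\Longrightarrow\quad
E_{t+1}\lesssim \eta D+\Lambda D^2+\min\{\sqrt\alpha\,\zeta,\ \alpha R\}+\epsilon_0 .
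\]
Here $\Lambda$ is an affine invariant Lipschitz constant of the Hessians. The numbers $\zeta$, $R$ and $\epsilon_0$ are the largest directional standard deviation, the radius and the norm of the mean of the good workers' gradients at $w^*$, all in the $H^{-1}$ norm. Neither $\kappa$ nor $d$ appears.

In the sampling model of \cite{comrade}, the factor $1+\alpha\sqrt\kappa$ in the floor becomes at most $\alpha+m^{-1/2}$, up to logarithms. This floor is reached in $O(\log m)$ rounds, and no initial guess is needed (Corollary~\ref{cor:stat}). The result extends to compressed messages (Theorem~\ref{thm:comp}). Theorem~\ref{thm:lower} shows that the Byzantine term is optimal, and that no aggregation of one iteration's gradients and Newton directions attains it.

The technical difficulty is robust averaging in an unknown norm. Each worker sends a few Gaussian \emph{probes} whose covariance is built from its own Hessian. The updates span at most $m$ dimensions, so $O(m)$ probes in total determine the norm on this span, however large $d$ is. But Byzantine workers also forge probes. The matrix of inner products between probes and updates therefore has corrupted rows as well as corrupted columns. We prove that if this matrix has several large singular values, then nearly half of the mass of the corresponding singular vectors lies on Byzantine workers (Lemma~\ref{lem:mass}). This leads to a filter that works for all $\alpha<1/2$.

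\paragraph{Related Work:}
\textit{Second order Optimization:} DANE \cite{dane} and GIANT \cite{giant} save rounds when the local Hessians are similar, and \cite{islamov} obtains rates independent of $\kappa$ by learning the Hessian. Our update without Byzantine workers is close to Network-GIANT \cite{netgiant} on a complete graph. None of these methods is robust. The cubic regularized method of \cite{cubic} is robust, and uses the same Euclidean trimming as \cite{comrade}.

\textit{Byzantine Robust Optimization:} Improving on \cite{yin}, Zhu et al.\ \cite{zhu} obtain a nearly optimal, dimension-free Byzantine error in the Euclidean norm. Their number of rounds is linear in $\kappa$. Zhou et al.\ \cite{zhou} precondition with the data of a trusted machine, and their bound for generalized linear models contracts when $s\gtrsim\kappa^2d$. The closest recent work is by Gaucher, Dieuleveut and Hendrikx \cite{gaucher}. Write $K$ for the largest spectral distance between local Hessians divided by the strong convexity constant. Given a trusted proxy loss and $\alpha K^2\lesssim1$, they need $O(K\log(1/\varepsilon))$ rounds, and $\sqrt K$ replaces $K$ under stricter conditions. Their guarantee is global and allows dissimilar Hessians, which ours does not. In the setting of \cite{comrade}, however, $K$ can be of order $\eta\kappa$, and their floor in excess loss can exceed ours by a factor of order $\kappa$. Euclidean floors proportional to $\sqrt\alpha$ and to $\alpha$ are known to be optimal under average and uniform heterogeneity bounds, respectively \cite{bucketing,murata}. Random sketches are combined with a trusted objective in \cite{jl}. We know the preprint \cite{hull} only by its title and make no comparison with it.

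\textit{Robust Estimation:} Our aggregator borrows several ideas. Spectral filtering is from \cite{dkklms}. Filtering with several directions and then solving a low dimensional problem is from \cite{sift}. A filter for corrupted rows and columns appears in \cite{acharya}, for random graphs. We adapt to an unknown scale by Lepski's method \cite{lepski}. Checking committed updates along random directions is used in \cite{btard}. The new ingredients are the use of untrusted probes to convey the norm, Lemma~\ref{lem:mass}, and the norm \eqref{eq:M} on pairs of iterates and gradients.

\paragraph{Organization:}
Section~\ref{sec:one} treats $\alpha=0$, Section~\ref{sec:byz} contains the main theorem, and Section~\ref{sec:comp} adds compression. Section~\ref{sec:lower} gives the lower bounds. All proofs are in the appendices.

\paragraph{Notation:}
We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean or operator norm, and $\|x\|_M^2=x^\top Mx$. The $e_j$ are standard basis vectors. The letters $C,C_0,C_1,c_0$ denote positive universal constants.

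\section{Problem Formulation}
We minimize a strongly convex regularized empirical loss
\[
f(w)=\frac1n\sum_{j=1}^n\ell_j(x_j^\top w)+\frac\lambda2\|w\|^2,\qquad w\in\R^d,
\]
where each $\ell_j$ is convex and twice continuously differentiable. Let $w^*$ be the minimizer, $H=\nabla^2f(w^*)$, and $\kappa$ the condition number of $H$. We measure error by $\|w-w^*\|_H$. For the squared loss, the square of this error is twice the excess loss. Dividing it by $\sqrt{\sigma_{\min}(H)}$ bounds the Euclidean error.

Worker $i$ has a loss $f_i$ of the same form, built from $s$ samples. In the \emph{sampling model} of \cite{comrade}, these are drawn independently and uniformly from $[n]$. Only Corollary~\ref{cor:stat} uses this model. A set $\cB$ of $b=\alpha m$ workers, which may depend on the data, is Byzantine. The others form the set $\cM$ of good workers. The center knows $\alpha<1/2$. An upper bound is enough, since good workers may be counted as Byzantine. We put $\gamma=1-2\alpha$.

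\begin{assumption}\label{asm:adv}
The Byzantine workers may collude and may know all data, all earlier messages and the current updates of the good workers. In each round they fix their updates before seeing that round's good probes. They may choose their own probes afterwards.
\end{assumption}
This holds if the uplinks and the workers' coins are private. On public uplinks it holds if the probes are drawn and sent after a deadline for the updates. No broadcast is needed in between. Remark~\ref{rem:det} removes the restriction at a higher communication cost.

\section{\alg{} Can Converge with One Round per Iteration}\label{sec:one}
In Algorithm~\ref{alg:main}, each worker keeps its own iterate and reports it together with the gradient there. The center aggregates these pairs. Each worker then takes a Newton step from the aggregate, using its own Hessian. When $\alpha=0$, the aggregator \Agg{} is the plain average and the probes can be omitted.

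\begin{algorithm}[ht]
\caption{PRObed NewTOn (\alg)}\label{alg:main}
\textbf{Input:} $\alpha$, number of probes $k$, parameters $\theta_t\in(0,1]$, initial points $u_{i,0}$. For $t=0,1,\dots$:
\begin{enumerate}
\item \underline{Good worker $i$} computes $g_{i,t}=\nabla f_i(u_{i,t})$ and $H_{i,t}=\nabla^2f_i(u_{i,t})$. It sends the update $v_i=(u_{i,t},g_{i,t})$ and the probes $Z_i\in\R^{k\times2d}$. The rows of $Z_i$ are independent copies of
\[
k^{-1/2}\big(H_{i,t}^{1/2}y,\ H_{i,t}^{-1/2}(\theta_ty'-y)\big),\qquad y,y'\sim\mathcal N(0,I_d)\text{ independent}.
\]
\item \underline{The center} broadcasts $(\hat u_t,\hat g_t)=\Agg((v_i),(Z_i))$. Its model is $w_t=\Agg((u_{i,t}),(Z_i'))$, where $Z_i'$ consists of the first $d$ columns of $Z_i$.
\item \underline{Good worker $i$} sets $u_{i,t+1}=\hat u_t-H_{i,t}^{-1}\hat g_t$.
\end{enumerate}
\end{algorithm}

\subsection{Theoretical Guarantee}
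\begin{assumption}\label{asm:hess}
For each $i\in\cM$, whenever the right side is at most $1/2$,
\[
\|H^{-1/2}\nabla^2f_i(w)H^{-1/2}-I\|\le\eta+\Lambda\|w-w^*\|_H .
\]
\end{assumption}

\begin{remark}\label{rem:Lambda}
Suppose the inequality holds at $w=w^*$. Then it holds with $\Lambda=0$ for the squared loss, and with $\Lambda=L/\sigma_{\min}(H)^{3/2}$ if the local Hessians are $L$-Lipschitz. For the logistic loss it holds with $\Lambda=2\max_j\|x_j\|_{H^{-1}}$, because $|\ell_j'''|\le\ell_j''$ keeps $\nabla^2f_i(w)$ within a factor $\exp(\pm\Lambda\|w-w^*\|_H/2)$ of $\nabla^2f_i(w^*)$. In \cite{comrade} only $\nabla^2f$ is assumed $L$-Lipschitz, but the $1\pm\eta$ approximation is used at the current iterate. If that approximation holds throughout the neighborhood, Assumption~\ref{asm:hess} holds with $\Lambda=2L/\sigma_{\min}(H)^{3/2}$.
\end{remark}

Define
\[
E_t=\max_{i\in\cM}\|u_{i,t}-w^*\|_H,\qquad \xi_i=H^{-1/2}\nabla f_i(w^*),\qquad
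\epsilon_0=\Big\|\frac1{|\cM|}\sum_{i\in\cM}\xi_i\Big\| .
\]

\begin{theorem}\label{thm:clean}
Let $\alpha=0$ and $\eta+\Lambda E_t\le1/10$. Under Assumption~\ref{asm:hess}, $\|w_t-w^*\|_H\le E_t$ and
\[
E_{t+1}\le3\eta E_t+3\Lambda E_t^2+2\epsilon_0 .
\]
\end{theorem}

\begin{remark}
If $f$ is the average of the good losses, then $\epsilon_0=0$ and there is no error floor. This rate is to be expected from \cite{giant,netgiant}. Our aim is to keep it under attack.
\end{remark}

\section{\alg{} Can Resist Any Minority of Byzantine Workers}\label{sec:byz}
We first describe the aggregator for general vectors $v_i\in\R^p$ and probes $Z_i\in\R^{k\times p}$.

\begin{definition}[Spread]
Fix a positive definite $M$, and let $\bar v$ be the mean of $(v_i)_{i\in\cM}$. Put
\[
\zeta(v)^2=\max_{\|\phi\|_M=1}\frac1m\sum_{i\in\cM}\langle\phi,v_i-\bar v\rangle_M^2,\qquad
R(v)=\min_y\max_{i\in\cM}\|v_i-y\|_M,
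\]
and $\spr(v)=\min\{\zeta(v),\sqrt\alpha R(v)\}$. For the family $\xi=(\xi_i)$ we take $M=I$.
\end{definition}

As a substitute for the unknown norm, the center uses
\[
N(x)=\text{the }\lceil m/2\rceil\text{-th smallest of }\|Z_1x\|,\dots,\|Z_mx\| .
\]
It also keeps one weight $c_i\in[0,1]$ per worker. Let $X_c$ have columns $\sqrt{c_j/m}\,v_j$, let $Z_c$ be the vertical stack of the blocks $\sqrt{c_i/m}\,Z_i$, and put
\[
W_c=Z_cX_c,\qquad \vartheta_c=m-\sum_ic_i,\qquad
b_c=b-\Big(\frac12-\frac\gamma4\Big)\vartheta_c,\qquad h_c=\sum_ic_i-b_c .
\]
Thus $\vartheta_c$ is the weight removed so far, while $b_c$ and $h_c$ are the center's estimates of the remaining Byzantine and good weight.

\begin{algorithm}[ht]
\caption{The aggregator \Agg, with $r=\lceil4/\gamma\rceil$ and $\Xi=130\sqrt\alpha/\gamma^2$}\label{alg:agg}
\begin{enumerate}
\item \textbf{Filter.} Start from $c=(1,\dots,1)$. For $l=0,1,\dots$, as long as $b_c\ge0$:
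\begin{enumerate}
\item Let $\sigma_l$ be the $r$-th singular value of $W_c$, or $0$ if its rank is below $r$. Let the columns of $Y$ and $A$ be its leading $\min\{r,\operatorname{rank}W_c\}$ left and right singular vectors.
\item For each $j$ with $c_j>0$ put $\tilde v_j=\sqrt{m/c_j}\,X_cAA^\top e_j$. Minimize $\sum_jq_jN(\tilde v_j-\tilde v_{j_0})^2$ over $j_0$ with $c_{j_0}>0$ and over $0\le q\le c$ with $\sum_jq_j=h_c$. Record $x_l=h_c^{-1}\sum_jq_jv_j$.
\item If $\sigma_l=0$, stop. Otherwise put $\tau_i=\|Y_i\|_F^2+\|A^\top e_i\|^2$, where $Y_i$ is worker $i$'s block of rows of $Y$. Subtract from $c$ the largest multiple of $\tau$ that keeps $c\ge0$.
\end{enumerate}
\item \textbf{Select.} Let $x=x_l$ for the largest $l$ such that $N(x_l-x_{l'})\le4\Xi\sigma_{l'}$ for all $l'<l$.
\item \textbf{Trim.} Let $\varrho$ be the $(m-b)$-th smallest of the $N(v_j-x)$, and let $S=\{j:N(v_j-x)\le\varrho\}$. Put $x'=x+\frac1{m-b}\sum_{j\in S}(v_j-x)$. Output $x$ if $N(x-x')\le16\alpha\varrho$, and $x'$ otherwise.
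\end{enumerate}
\end{algorithm}

Each pass of the filter sets a new weight to zero, and for fixed $j_0$ the minimization over $q$ is done by sorting. So \Agg{} needs $O(km^2p)$ operations to form the products $Z_iv_j$, and $\operatorname{poly}(m,k)$ further operations to find the coefficients of its output. From now on, for a failure probability $\delta\in(0,1)$, we take
\begin{equation}\label{eq:k}
k\ge\frac C\gamma\Big(\ln\frac2\gamma+\frac1m\ln\frac2\delta\Big),\qquad
\Gamma=\frac{C_0\sqrt\alpha}{\gamma^3}.
\end{equation}
For fixed $\alpha$ and $\delta\ge e^{-m}$, the number of probes is a constant.

\begin{lemma}[Robust mean in an unknown norm]\label{lem:agg}
Fix $v_1,\dots,v_m$. Suppose that $\frac56\|x\|_M\le\|x\|_{M_i}\le\frac65\|x\|_M$ for all $x$ and all $i\in\cM$. Suppose also that the good $Z_i$ are independent, with independent $\mathcal N(0,M_i/k)$ rows. With probability at least $1-\delta/2$, for every choice of the Byzantine probes,
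\[
\|\Agg((v_i),(Z_i))-\bar v\|_M\le\Gamma\spr(v).
\]
\end{lemma}

The Byzantine part of the error floor is
\[
\epsilon_{byz}=\Gamma\spr(\xi)=C_0\gamma^{-3}\min\{\sqrt\alpha\,\zeta(\xi),\ \alpha R(\xi)\}.
\]

\begin{theorem}\label{thm:main}
Let $0\le\alpha<1/2$, let Assumptions~\ref{asm:adv} and~\ref{asm:hess} hold, and suppose that $10(\eta+\Lambda E_t)\le\theta_t\le1$. Conditionally on the past, with probability at least $1-\delta$,
\[
E_{t+1}\le(1+2\Gamma)\theta_tE_t+2\epsilon_{byz}+2\epsilon_0,\qquad
\|w_t-w^*\|_H\le(1+\Gamma)E_t .
\]
In particular, if $E_t\le D$ and $\theta_t=10(\eta+\Lambda D)\in(0,1]$, then
\[
E_{t+1}\le10(1+2\Gamma)(\eta D+\Lambda D^2)+2\epsilon_{byz}+2\epsilon_0 .
\]
\end{theorem}

\begin{remark}
The rate has the same order as in Theorem~\ref{thm:clean}. The constant choice $\theta_t=1/(2+4\Gamma)$ gives contraction factor $1/2$ whenever $\eta+\Lambda E_t\le\theta_t/10$. With this choice the algorithm needs no knowledge of $\kappa,\eta,\Lambda,\zeta$ or $R$.
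\end{remark}

\begin{remark}\label{rem:det}
There is also a deterministic variant, which tolerates omniscient Byzantine workers. The center broadcasts a basis of the span of the vectors to be aggregated. Each worker returns, in place of $Z_i$, a square root of the Gram matrix of that basis in its own norm $M_i$. Definition~\ref{def:faithful} below then holds surely, and so do the bounds of Theorem~\ref{thm:main}. The cost is a second round and $O(md)$ numbers per worker.
\end{remark}

We now specialize to the sampling model. Let $\mu$ be the coherence of the matrix with rows $\ell_j''(x_j^\top w^*)^{1/2}x_j^\top$, that is, $n/d$ times its largest leverage score. Put $\varphi_j=H^{-1/2}(\ell_j'(x_j^\top w^*)x_j+\lambda w^*)$ and
\begin{gather*}
\nu^2=\Big\|\frac1n\sum_j\varphi_j\varphi_j^\top\Big\|,\qquad
G=\frac{1+\sqrt{2\ln(m/\delta)}}{\sqrt s}\max_j\|\varphi_j\|,\\
F=\frac{C_1}{\gamma^3}\Big[\min\Big\{\nu\sqrt{\frac\alpha s},\ \alpha G\Big\}+G\sqrt{\frac{\ln(2d/\delta)}m}\Big].
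\end{gather*}

\begin{corollary}\label{cor:stat}
In the sampling model, let $s\ge3\mu d\eta^{-2}\ln(2md/\delta)$, let $\Lambda$ be as in Remark~\ref{rem:Lambda}, and let Assumption~\ref{asm:adv} hold. Start each good worker at the minimizer of its own loss. Use a constant $\theta_t=\theta$ with
\[
10\big(\eta+2\Lambda(G+F)\big)\le\theta\le1/(2+4\Gamma),
\]
and put $\chi=(1+2\Gamma)\theta\le1/2$. With probability at least $1-(T+5)\delta$,
\[
\|w_T-w^*\|_H\le2(1+\Gamma)(G\chi^T+F).
\]
For $T=\lceil\ln m/(2\ln(1/\chi))\rceil$ the right side is at most $4(1+\Gamma)F$.
\end{corollary}

\begin{remark}
Let $b_{\max}=\max_j\|\ell_j'(x_j^\top w^*)x_j\|$, so that $\|\varphi_j\|\le2b_{\max}/\sqrt{\sigma_{\min}(H)}$. Up to logarithms and powers of $\gamma$, the Euclidean floor of \cite{comrade} at $w^*$, and an upper bound on ours, are respectively
\[
(1+\alpha\sqrt\kappa)\frac{b_{\max}}{\sigma_{\min}(H)\sqrt s}
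\qquad\text{and}\qquad
\Big(\alpha+\frac1{\sqrt m}\Big)\frac{b_{\max}}{\sigma_{\min}(H)\sqrt s}.
\]
If $\max_j\|\varphi_j\|=O(\nu\sqrt d)$, then $F=\tilde O\big(\nu\sqrt{\alpha/s}+\nu\sqrt{d/(ms)}\big)$. This is the rate of \cite{zhu}, now in the Hessian norm and after at most $\lceil\frac12\log_2m\rceil$ iterations.
\end{remark}

\section{\alg{} Can Compress Its Messages}\label{sec:comp}
\begin{definition}
A map $Q:\R^d\to\R^d$ is a $\rho$-approximate compressor if $\|Q(x)-x\|^2\le(1-\rho)\|x\|^2$ for all $x$.
\end{definition}
As in \cite{neolithic}, we compress the residual repeatedly: $Q_0(x)=0$ and $Q_{j+1}(x)=Q_j(x)+Q(x-Q_j(x))$. The $J$ pieces that make up $Q_J(x)$ travel in one upload. Let $w^\circ$ be a point known to all machines, such as the previous model if the center broadcasts it. Each worker applies $Q_J$ to $u_{i,t}-w^\circ$, to $g_{i,t}$, and to both halves of each probe. The center runs \Agg{} on the decoded messages.

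\begin{theorem}\label{thm:comp}
In the setting of Theorem~\ref{thm:main}, let $\rho\in(0,1]$ and suppose that
\[
\varepsilon:=\sqrt{\kappa(1-\rho)^J}\le\frac{c_0\theta_t}{\sqrt{d+\ln(2mk/\delta)}} .
\]
With probability at least $1-2\delta$, the bounds of Theorem~\ref{thm:main} hold after adding to their right sides
\[
5(1+\Gamma)\,\varepsilon\,\big(E_t+\|w^\circ-w^*\|_H+\max_{i\in\cM}\|\xi_i\|\big).
\]
\end{theorem}

\begin{remark}
Any $\rho>0$ is allowed, since $J=\lceil\rho^{-1}\ln(\kappa/\varepsilon^2)\rceil$ reaches a given $\varepsilon$. The condition number affects only the message length, and only logarithmically.
\end{remark}

\section{The Error Floor Cannot Be Improved}\label{sec:lower}
Call an instance \emph{simple} if the good losses are least squares losses with a common Hessian and $f$ is their average. Then $\eta=\Lambda=\epsilon_0=0$.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
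\item[(a)] For all $\zeta_0,R_0>0$ and every algorithm, with unlimited communication, there is a simple instance with $\zeta(\xi)\le\zeta_0$ and $R(\xi)\le R_0$ on which the expected error is at least $\frac12\min\{\sqrt\alpha\zeta_0,\alpha R_0\}$.
\item[(b)] Let $\alpha=1/h$ for an integer $h\ge3$ dividing $m$, and let $d>h$ and $\kappa\ge1$. Consider any randomized rule that outputs a model given only the reported local gradients and local Newton directions at the origin. There is a simple instance with condition number $\kappa$ and $R(\xi)\le1$ on which its expected error is at least $\alpha\sqrt\kappa/2$. On this instance \alg, started at the local minimizers, has $\|w_0-w^*\|_H\le C\alpha$ with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}
Part (a) is the standard indistinguishability argument \cite{bucketing,murata}, written in our parameters. Part (b) shows that a better rule at the center is not enough to remove $\alpha\sqrt\kappa$ from the one-step guarantee of \textsf{COMRADE} in the Hessian norm. It does not cover rules that combine several iterations.

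\section{Conclusion and Future Work}
With a constant number of probes per worker, a center without data can aggregate robustly in the geometry of the Hessian. This removes the condition number from the Byzantine tolerance, the rate and the floor of distributed Newton. Our constants are large and we have run no experiments, so the practical value of the method is untested. The best dependence on $1-2\alpha$ remains open. So does the case of local Hessians that are not spectrally close.

\begin{thebibliography}{99}\small
\bibitem{acharya} J.~Acharya, A.~Jain, G.~Kamath, A.~T. Suresh, H.~Zhang. Robust estimation for random graphs. arXiv:2111.05320.
\bibitem{dkklms} I.~Diakonikolas, G.~Kamath, D.~Kane, J.~Li, A.~Moitra, A.~Stewart. Robust estimators in high dimensions without the computational intractability. FOCS, 2016.
\bibitem{sift} I.~Diakonikolas, D.~Kane, D.~Kongsgaard, J.~Li, K.~Tian. List-decodable mean estimation in nearly-PCA time. NeurIPS, 2021.
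\bibitem{gaucher} R.~Gaucher, A.~Dieuleveut, H.~Hendrikx. From inexact gradients to Byzantine robustness: acceleration and optimization under similarity. arXiv:2602.03329.
\bibitem{comrade} A.~Ghosh, R.~K. Maity, A.~Mazumdar. Distributed Newton can communicate less and resist Byzantine workers. NeurIPS, 2020. arXiv:2006.08737.
\bibitem{cubic} A.~Ghosh, R.~K. Maity, A.~Mazumdar, K.~Ramchandran. Escaping saddle points in distributed Newton's method with communication efficiency and Byzantine resilience. arXiv:2103.09424.
\bibitem{btard} E.~Gorbunov, A.~Borzunov, M.~Diskin, M.~Ryabinin. Secure distributed training at scale. ICML, 2022.
\bibitem{neolithic} X.~Huang, Y.~Chen, W.~Yin, K.~Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. NeurIPS, 2022.
\bibitem{islamov} R.~Islamov, X.~Qian, P.~Richt\'arik. Distributed second order methods with fast rates and compressed communication. arXiv:2102.07158.
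\bibitem{bucketing} S.~P. Karimireddy, L.~He, M.~Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. ICLR, 2022.
\bibitem{lepski} O.~V. Lepski. On a problem of adaptive estimation in Gaussian white noise. Theory Probab.\ Appl.\ 35, 1991.
\bibitem{netgiant} A.~Maritan, G.~Sharma, L.~Schenato, S.~Dey. Network-GIANT: fully distributed Newton-type optimization via harmonic Hessian consensus. IEEE Globecom Workshops, 2023.
\bibitem{murata} T.~Murata, K.~Niwa, T.~Fukami, I.~Tyou. Simple minimax optimal Byzantine robust algorithm for nonconvex objectives with uniform gradient heterogeneity. ICLR, 2024.
\bibitem{hull} Robust federated Newton methods via convex hull search. arXiv:2612.38183.
\bibitem{dane} O.~Shamir, N.~Srebro, T.~Zhang. Communication efficient distributed optimization using an approximate Newton-type method. arXiv:1312.7853.
\bibitem{jl} A.~Shestakov, V.~Aletov, A.~Beznosikov. On Johnson--Lindenstrauss transforms for Byzantine-robust optimization. arXiv:2610.27989.
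\bibitem{tropp} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. Found.\ Comput.\ Math.\ 12, 2012.
\bibitem{giant} S.~Wang, F.~Roosta-Khorasani, P.~Xu, M.~W. Mahoney. GIANT: globally improved approximate Newton method for distributed optimization. arXiv:1709.03528.
\bibitem{yin} D.~Yin, Y.~Chen, K.~Ramchandran, P.~Bartlett. Byzantine-robust distributed learning: towards optimal statistical rates. arXiv:1803.01498.
\bibitem{zhou} X.~Zhou, L.~Chang, P.~Xu, S.~Lv. Communication-efficient Byzantine-robust distributed learning with statistical guarantee. arXiv:2103.00373.
\bibitem{zhu} B.~Zhu, L.~Wang, Q.~Pang, S.~Wang, J.~Jiao, D.~Song, M.~I. Jordan. Byzantine-robust federated learning with optimal statistical rates. AISTATS, 2023.
\end{thebibliography}

\section*{Appendix A: Analysis of Section~\ref{sec:one}}
Fix an iteration, drop the index $t$, and suppose that $\omega:=\eta+\Lambda E\le1/10$. In calculations about the Newton step we use \emph{whitened coordinates}: a point $u$ is written as $H^{1/2}(u-w^*)$ and a gradient $g$ as $H^{-1/2}g$. The local Hessian becomes $K_i=H^{-1/2}H_{i,t}H^{-1/2}$, and the step becomes $u_i^+=\hat u-K_i^{-1}\hat g$. For $i\in\cM$, Assumption~\ref{asm:hess} gives
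\begin{equation}\label{eq:K}
\|K_i-I\|\le\omega,\qquad\|K_i^{-1}\|\le\tfrac{10}9,\qquad\|K_i^{-1}-I\|\le\tfrac{10}9\omega .
\end{equation}
Integrating the Hessian along the segment from $w^*$ to the iterate gives
\begin{equation}\label{eq:g}
g_i=\xi_i+u_i+\pi_i,\qquad\|u_i\|\le E,\qquad\|\pi_i\|\le\omega E .
\end{equation}
Bars denote means over $\cM$.

\begin{lemma}\label{lem:step}
For each $i\in\cM$, $\|\bar u-K_i^{-1}\bar g\|\le3\omega E+2\epsilon_0$.
\end{lemma}
\begin{proof}
By \eqref{eq:g}, $\bar u-K_i^{-1}\bar g=(I-K_i^{-1})\bar u-K_i^{-1}(\bar\xi+\bar\pi)$. By \eqref{eq:K}, its norm is at most $\frac{10}9(2\omega E+\epsilon_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clean}]
Here $(\hat u,\hat g)=(\bar u,\bar g)$ and $w_t=\bar u$. Apply Lemma~\ref{lem:step} and $\|\bar u\|\le E$.
\end{proof}

\section*{Appendix B: Analysis of Section~\ref{sec:byz}}
Let $V=\operatorname{span}(v_1,\dots,v_m)$, with the Byzantine vectors included. Algorithm~\ref{alg:agg} evaluates $N$ only on $V$. Until the end of the proof of Lemma~\ref{lem:det}, we write $\zeta=\zeta(v)$ and $R=R(v)$.

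\subsection*{The probes}
\begin{definition}\label{def:faithful}
The good probes are \emph{faithful} if, for every $x\in V$,
\begin{enumerate}
\item[(F1)] $\frac1m\sum_{i\in\cM}\|Z_ix\|^2\le4\|x\|_M^2$;
\item[(F2)] all but at most $\gamma m/4$ good workers satisfy $\frac12\|x\|_M\le\|Z_ix\|\le2\|x\|_M$.
\end{enumerate}
\end{definition}
Since $m-b-\gamma m/4>m/2$, condition (F2) implies
\begin{equation}\label{eq:N}
\tfrac12\|x\|_M\le N(x)\le2\|x\|_M\qquad(x\in V).
\end{equation}

\begin{lemma}\label{lem:probe}
Under the hypotheses of Lemma~\ref{lem:agg}, with probability at least $1-\delta/2$ the good probes are faithful. On the same event, they remain faithful after any perturbation that changes each $Z_ix$, $x\in V$, by at most $\|x\|_M/16$.
\end{lemma}
\begin{proof}
Use an $M$-orthonormal basis of $V$, and note that $\dim V\le m$. The stack of the good matrices $\sqrt kZ_i$ has independent centered Gaussian rows with covariance at most $(6/5)^2I$. By Anderson's inequality, its norm is stochastically dominated by $6/5$ times that of a standard Gaussian $mk\times m$ matrix. The latter norm exceeds $\sqrt{mk}+\sqrt m+z$ with probability at most $e^{-z^2/2}$. Take $z=\sqrt{mk}/8$ and $k\ge64$. Except with probability $e^{-mk/128}$,
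\begin{equation}\label{eq:rms}
\frac1m\sum_{i\in\cM}\|Z_ix\|^2\le\frac94\|x\|_M^2\qquad(x\in V).
\end{equation}

For a fixed unit vector $x\in V$, the variables $k\|Z_ix\|^2/\|x\|_{M_i}^2$ are independent chi-squared variables with $k$ degrees of freedom. Each lies in $[(3/4)^2k,(5/4)^2k]$ except with probability $2e^{-c_0k}$, and then $\|Z_ix\|\in[5/8,3/2]$. Take a $\sqrt\gamma/68$-net of the unit sphere of $V$, of size at most $(204/\sqrt\gamma)^m$. The probability that some net point has at least $\gamma m/8$ exceptional good workers is at most
\[
(204/\sqrt\gamma)^m\,2^m\,(2e^{-c_0k})^{\gamma m/8}.
\]
By \eqref{eq:k}, the two failure probabilities sum to at most $\delta/2$.

Now let $x\in V$ be any unit vector and $x_0$ a nearest net point. By \eqref{eq:rms}, at most $256\cdot\frac94\gamma m/68^2\le\gamma m/8$ good workers have $\|Z_i(x-x_0)\|>1/16$. Hence $\|Z_ix\|\in[9/16,25/16]$ for all but at most $\gamma m/4$ good workers. This and \eqref{eq:rms} imply (F2) and (F1), even after a further change of $1/16$.
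\end{proof}

\subsection*{The filter}
The next lemma makes no assumption on the entries of $W$ outside one block.

\begin{lemma}\label{lem:mass}
Let $W$ have $r$-th singular value $\sigma>0$, and let $Y,A$ hold its $r$ leading left and right singular vectors. Let $P,P'$ be orthogonal projections. Suppose that $\|PWz\|\le\varepsilon\sigma\|z\|$ for all $z$ in a subspace of $\operatorname{range}P'$ of codimension at most one. Then
\[
\|PY\|_F^2+\|P'A\|_F^2\le r+1+2\varepsilon r .
\]
\end{lemma}
\begin{proof}
Let $a_1\ge\dots\ge a_r$ and $a_1'\ge\dots\ge a_r'$ be the eigenvalues of $Y^\top PY$ and $A^\top P'A$. They lie in $[0,1]$, and their total is the quantity to be bounded. It suffices to show that $a_j+a'_{r+2-j}\le1+2\varepsilon$ for $2\le j\le r$. Write $a=a_j$ and $a'=a'_{r+2-j}$. We may assume that $a'>0$.

There is a $j$-dimensional subspace $U\subseteq\operatorname{range}Y$ on which $\|Py\|^2\ge a\|y\|^2$. The matrices $P'AA^\top P'$ and $A^\top P'A$ have the same nonzero eigenvalues. So there is an $(r+2-j)$-dimensional subspace $U'\subseteq\operatorname{range}P'$ on which $\|A^\top z\|^2\ge a'\|z\|^2$. Requiring $YY^\top Wz\in U$ imposes $r-j$ linear conditions on $z\in U'$. Requiring $z$ to lie in the subspace of the hypothesis imposes at most one more. Hence some unit vector $z\in U'$ satisfies all of them.

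Put $y=YY^\top Wz$. Then $\|y\|^2\ge\sigma^2a'$ and $\|Wz-y\|^2\le\sigma^2(1-a')$. These two vectors are orthogonal, so $\|Wz\|^2\le\|y\|^2/a'$. Therefore
\[
\|y\|^2=\langle(I-P)y,Wz\rangle+\langle y,PWz\rangle
\le\big(\sqrt{1-a}+\varepsilon\big)\frac{\|y\|^2}{\sqrt{a'}} .
\]
Thus $\sqrt{a'}-\sqrt{1-a}\le\varepsilon$. Multiplying by $\sqrt{a'}+\sqrt{1-a}\le2$ gives $a+a'-1\le2\varepsilon$.
\end{proof}

Call a weight vector $c$ \emph{valid} if $\sum_{i\in\cB}c_i\le b_c$. The initial weights are valid. For valid $c$ we have $b_c\ge0$, and
\begin{equation}\label{eq:valid}
\vartheta_c\le4b,\qquad\sum_{i\in\cM}c_i\ge h_c,\qquad
h_c-b_c=\gamma m-\gamma\vartheta_c/2\ge\gamma m/2 .
\end{equation}
Put $\sigma^*=16\zeta/\gamma$.

\begin{lemma}\label{lem:filter}
If the good probes are faithful, the filter reaches a first index $l^*$ with $\sigma_{l^*}\le\sigma^*$, and its weights are valid at every $l\le l^*$.
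\end{lemma}
\begin{proof}
Suppose that $c$ is valid and $\sigma_l>\sigma^*$. Let $P$ and $P'$ select the good rows and the good columns of $W_c$. If $z$ is supported on $\cM$ and $\sum_j\sqrt{c_j}z_j=0$, then
\[
X_cz=m^{-1/2}\sum_{j\in\cM}\sqrt{c_j}z_j(v_j-\bar v),\qquad\text{so}\qquad\|X_cz\|_M\le\zeta\|z\| .
\]
By (F1), $\|PW_cz\|\le2\zeta\|z\|\le(\gamma/8)\sigma_l\|z\|$. Since $\sum_i\tau_i=2r$, Lemma~\ref{lem:mass} gives
\[
\frac{\sum_{i\in\cM}\tau_i}{\sum_i\tau_i}\le\frac12+\frac1{2r}+\frac\gamma8\le\frac12+\frac\gamma4 .
\]
So at least a fraction $\frac12-\frac\gamma4$ of the weight removed in this pass is Byzantine. The next weights are therefore valid, and the filter continues. It cannot continue forever: $\tau_i=0$ whenever $c_i=0$, so each pass sets a new weight to zero.
\end{proof}

\begin{lemma}\label{lem:cand}
If the good probes are faithful and the weights at index $l$ are valid, then $\|x_l-\bar v\|_M\le\Xi\max\{\sigma_l,\sigma^*\}$.
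\end{lemma}
\begin{proof}
Throughout, $\phi$ is an arbitrary $M$-unit vector, inner products are with respect to $M$, and sums involving $\tilde v_j$ run over indices with $c_j>0$.

\emph{The residuals are small.} By (F2) and \eqref{eq:valid}, for $x\in V$,
\[
\|Z_cx\|^2\ge\frac1m\Big(\frac{\gamma m}2-\frac{\gamma m}4\Big)\frac{\|x\|_M^2}4=\frac\gamma{16}\|x\|_M^2 .
\]
Also $\|Z_cX_c(I-AA^\top)\|\le\sigma_l$, and column $j$ of $X_c(I-AA^\top)$ is $\sqrt{c_j/m}\,(v_j-\tilde v_j)$. With $\psi=4\sigma_l/\sqrt\gamma$, it follows that
\begin{equation}\label{eq:res}
\frac1m\sum_jc_j\langle\phi,v_j-\tilde v_j\rangle^2\le\psi^2 .
\end{equation}

\emph{The weights $q$ have small variance.} By \eqref{eq:res}, $\frac1m\sum_{\cM}c_j\langle\phi,\tilde v_j-\bar v\rangle^2\le(\zeta+\psi)^2$. This remains true when $\bar v$ is replaced by the $c$-weighted mean of the good $\tilde v_j$. All $\tilde v_j$ lie in the range of $X_cA$, which has dimension at most $r$. Sum over an orthonormal basis of that range, and recall that the mean squared distance between two independent draws is twice the total variance. This gives a good $j_0$ with
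\[
\frac1m\sum_{j\in\cM}c_j\|\tilde v_j-\tilde v_{j_0}\|_M^2\le2r(\zeta+\psi)^2 .
\]
By \eqref{eq:valid}, some feasible $q$ is supported on $\cM$. Using \eqref{eq:N} twice, the pair $(j_0,q)$ chosen by the algorithm therefore satisfies $\frac1m\sum_jq_j\|\tilde v_j-\tilde v_{j_0}\|_M^2\le32r(\zeta+\psi)^2$. Combine this with \eqref{eq:res}, $q\le c$ and $r\le5/\gamma$. Since $x_l$ is the $q$-weighted mean of the $v_j$,
\begin{equation}\label{eq:varq}
\Big(\frac1m\sum_jq_j\langle\phi,v_j-x_l\rangle^2\Big)^{1/2}
\le\Big(\frac1m\sum_jq_j\langle\phi,v_j-\tilde v_{j_0}\rangle^2\Big)^{1/2}
\le\frac{14(\zeta+\psi)}{\sqrt\gamma}.
\end{equation}

\emph{The two means are close.} Let $q_\cM=\sum_{j\in\cM}q_j$. By validity and \eqref{eq:valid}, $q_\cM\ge h_c-b_c\ge\gamma m/2$ and $\sum_{\cM}(1-q_j)\le b+\gamma\vartheta_c/2\le3b$. Moreover,
\[
q_\cM(x_l-\bar v)=\sum_{j\in\cB}q_j(v_j-x_l)-\sum_{j\in\cM}(1-q_j)(v_j-\bar v).
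\]
Pair this with $\phi$ and apply Cauchy--Schwarz to each sum. By \eqref{eq:varq},
\[
\|x_l-\bar v\|_M\le\frac{2\sqrt\alpha}\gamma\Big(\frac{14(\zeta+\psi)}{\sqrt\gamma}+\sqrt3\,\zeta\Big)
\le\frac{32\sqrt\alpha}{\gamma^{3/2}}(\zeta+\psi).
\]
Finally, $\zeta+\psi\le\frac{65}{16}\gamma^{-1/2}\max\{\sigma_l,\sigma^*\}$.
\end{proof}

\begin{lemma}\label{lem:det}
If the good probes are faithful, the output of \Agg{} is within $\Gamma\spr(v)$ of $\bar v$ in the $M$-norm.
\end{lemma}
\begin{proof}
All norms in this proof are $M$-norms.

\emph{Selection.} For $l<l^*$ we have $\sigma_l>\sigma^*$. So Lemmas~\ref{lem:filter} and~\ref{lem:cand} and \eqref{eq:N} give $N(x_{l^*}-x_l)\le4\Xi\sigma_l$. Thus the selected index is at least $l^*$, and $\|x-x_{l^*}\|\le8\Xi\sigma^*$. Hence
\[
\|x-\bar v\|\le9\Xi\sigma^*=\Gamma_0\zeta,\qquad\Gamma_0=18720\sqrt\alpha/\gamma^3 .
\]

\emph{Trimming.} We have $\zeta\le R$, and $\|v_j-\bar v\|\le2R$ for all $m-b$ good workers. So $\varrho\le2(2+\Gamma_0)R$. Put $x''=x+\frac1{m-b}\sum_{j\in S\cap\cM}(v_j-x)$. By \eqref{eq:N}, $\|x'-x''\|\le4\alpha\varrho$. Also $\bar v-x''=\frac1{m-b}\sum_{j\in\cM\setminus S}(v_j-x)$ has at most $b$ terms, so
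\[
\|x''-\bar v\|\le2\min\{\sqrt\alpha\zeta,2\alpha R\}+2\alpha\Gamma_0\zeta .
\]
In either case of the algorithm, the output is within $32\alpha\varrho$ of $x'$. Its error is therefore at most $36\alpha\varrho+\|x''-\bar v\|\le C\gamma^{-3}\alpha R$.

It remains to bound the error by $C\gamma^{-3}\sqrt\alpha\zeta$. If the output is $x$, this was shown above. If it is $x'$, then $\|x-x'\|>8\alpha\varrho\ge2\|x'-x''\|$, which implies $\|x'-x''\|\le\|x-x''\|$. Hence
\[
\|x'-\bar v\|\le\|x-\bar v\|+2\|x''-\bar v\|\le(3\Gamma_0+4\sqrt\alpha)\zeta .\qedhere
\]
\end{proof}
Lemma~\ref{lem:agg} follows from Lemmas~\ref{lem:probe} and~\ref{lem:det}.

\subsection*{The Newton step}
The triangle inequality, applied to $\zeta$ and to $R$ separately, gives
\begin{equation}\label{eq:sp}
\spr(v+v')\le\spr(v)+\max_{i\in\cM}\|v_i'\|_M .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on the past and on all current updates. By Assumption~\ref{asm:adv}, the good probes are still independent Gaussians. We use the notation of Appendix~A, so that $\omega\le\theta/10$. In whitened coordinates, define
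\begin{equation}\label{eq:M}
\|(u,g)\|_M^2=\|u-g\|^2+\theta^2\|g\|^2 .
\end{equation}
The point of this norm is that the good workers nearly agree on $u-g$, the result of an exact Newton step. The rows of $\sqrt kZ_i$ have covariance $M_i$, where
\[
\|(u,g)\|_{M_i}^2=\|u-K_i^{-1}g\|_{K_i}^2+\theta^2\|g\|_{K_i^{-1}}^2 .
\]
By \eqref{eq:K}, $\|I-K_i^{-1}\|\le\theta/9$. So the linear map
\begin{equation}\label{eq:shear}
(u-g,\ \theta g)\mapsto(u-K_i^{-1}g,\ \theta g)
\end{equation}
and its inverse both have norm at most $10/9$. Weighting by $K_i$ or $K_i^{-1}$ changes a norm by a factor of at most $(10/9)^{1/2}$. As $(10/9)^{3/2}<6/5$, Lemma~\ref{lem:agg} applies.

By \eqref{eq:g}, for $i\in\cM$,
\[
(u_i-g_i,\ \theta g_i)=(-\xi_i,\ \theta\xi_i)+(-\pi_i,\ \theta(u_i+\pi_i)).
\]
The last term has norm at most $\omega E+\theta(1+\omega)E\le\frac65\theta E$. The spread is translation invariant, so \eqref{eq:sp} gives $\spr(v)\le\sqrt2\spr(\xi)+\frac65\theta E$. Now write
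\[
u_i^+=(\bar u-K_i^{-1}\bar g)+\big((\hat u-\bar u)-K_i^{-1}(\hat g-\bar g)\big).
\]
Bound the first term by Lemma~\ref{lem:step}, and the second by \eqref{eq:shear} and Lemma~\ref{lem:agg}. With probability at least $1-\delta/2$, for all $i\in\cM$,
\[
\|u_i^+\|\le3\omega E+2\epsilon_0+\tfrac{10}9\Gamma\big(\sqrt2\spr(\xi)+\tfrac65\theta E\big)
\le(1+2\Gamma)\theta E+2\epsilon_{byz}+2\epsilon_0 .
\]
For the model, the rows of $\sqrt kZ_i'$ have covariance $H_{i,t}$. Lemma~\ref{lem:agg} with $M=H$ shows that $w_t$ is within $\Gamma\spr(u)\le\Gamma E$ of $\bar u$, with probability at least $1-\delta/2$. Finally, $\|\bar u\|\le E$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stat}]
We use two known facts.
\begin{enumerate}
\item[(i)] The mean of $s'$ uniform draws from vectors of norm at most $B$ is within $B(1+\sqrt{2\ln(1/\delta)})/\sqrt{s'}$ of its expectation, with probability at least $1-\delta$ \cite[Lemma~3]{comrade}.
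\item[(ii)] Let $\Sigma$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $B$. Then $\|\Sigma\|\le2\|\mathbb E\Sigma\|+B\ln(d/\delta)$ with probability at least $1-\delta$. If $\mathbb E\Sigma=I$ and $\eta\le1$, then $\|\Sigma-I\|\le\eta$ with probability at least $1-2de^{-\eta^2/(3B)}$. These are the matrix Chernoff bounds \cite{tropp}.
\end{enumerate}

\emph{Concentration.} We apply these facts to the original data of all $m$ workers, so $\cB$ may depend on the data. The whitened regularized Hessian of one sample at $w^*$ has mean $I$ and norm at most $\mu d$. By (ii) and Remark~\ref{rem:Lambda}, Assumption~\ref{asm:hess} holds except with probability $\delta$. The $\varphi_j$ have mean zero, and $\xi_i$ is a mean of $s$ of them. Except with probability $3\delta$,
\[
\max_i\|\xi_i\|\le G,\qquad\Big\|\frac1m\sum_i\xi_i\Big\|\le\frac G{\sqrt m},\qquad
\Big\|\frac1m\sum_i\xi_i\xi_i^\top\Big\|\le\zeta_0^2:=\frac{2\nu^2}s+\frac{G^2\ln(d/\delta)}m .
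\]
The first two bounds follow from (i). The third follows from the first and from (ii) applied to $\xi_i\xi_i^\top\mathbf 1\{\|\xi_i\|\le G\}$. Thus $\zeta(\xi)\le\zeta_0$ and $R(\xi)\le G$. Removing the $b$ Byzantine terms from the mean gives $\epsilon_0\le2G/\sqrt m+2\min\{\sqrt\alpha\zeta_0,\alpha G\}$. For $C_1$ large enough, $2\epsilon_{byz}+2\epsilon_0\le F$ and $G/\sqrt m\le F$.

\emph{Initialization.} On the ball $\|w-w^*\|_H\le2G$ we have $\nabla^2f_i\succeq H/2$. On its boundary, $\langle\nabla f_i(w),w-w^*\rangle\ge\frac12(2G)^2-G\cdot2G=0$. So the minimizer of $f_i$ over the ball is stationary, and it is the unique global minimizer. Hence $E_0\le2G$.

\emph{Induction.} If $E_t\le2G\chi^t+2F$, then Theorem~\ref{thm:main} applies and gives $E_{t+1}\le\chi E_t+F\le2G\chi^{t+1}+2F$. Take a union bound over rounds $0,\dots,T$, and use $\|w_T-w^*\|_H\le(1+\Gamma)E_T$. For the stated $T$ we have $G\chi^T\le G/\sqrt m\le F$.
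\end{proof}

\section*{Appendix C: Analysis of Section~\ref{sec:comp}}
\begin{proof}[Proof of Theorem~\ref{thm:comp}]
By induction, $\|Q_J(x)-x\|^2\le(1-\rho)^J\|x\|^2$. So $Q_J$ has relative error at most $\varepsilon$ in both the $H$ and the $H^{-1}$ norm. Let $V$ be the span of the decoded updates. It is fixed before the probes are drawn, so Lemma~\ref{lem:probe} applies to the uncompressed probes.

Except with probability $\delta$, all the Gaussian vectors $y,y'$ of the good workers have norm at most $B=\sqrt d+\sqrt{2\ln(2mk/\delta)}$. Then, in whitened coordinates, compression changes the two halves of a row of $\sqrt kZ_i$ by at most $2\varepsilon B$ and $3\varepsilon B$. For $x=(u,g)$, \eqref{eq:M} gives $\|u\|\le2\|x\|_M/\theta$ and $\|g\|\le\|x\|_M/\theta$. So $Z_ix$ changes by at most $7\varepsilon B\|x\|_M/\theta$, which is at most $\|x\|_M/16$ if $c_0$ is small enough. Likewise $Z_i'u$ changes by at most $\|u\|/16$. The decoded probes are therefore faithful in both calls to \Agg, and Lemma~\ref{lem:det} applies.

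By \eqref{eq:g}, compression changes a good update, in the $M$-norm, by at most
\[
\varepsilon\big(E+\|w^\circ-w^*\|_H\big)+2\varepsilon\big(\|\xi_i\|+\tfrac{11}{10}E\big)
\le\varepsilon_1:=4\varepsilon\big(E+\|w^\circ-w^*\|_H+\max_{i\in\cM}\|\xi_i\|\big).
\]
It changes $u_{i,t}$ by at most $\varepsilon_1$ in the $H$-norm. So in each call the good mean moves by at most $\varepsilon_1$, and by \eqref{eq:sp} the spread grows by at most $\varepsilon_1$. Each aggregation error bound in the proof of Theorem~\ref{thm:main} thus grows by at most $(1+\Gamma)\varepsilon_1$. That proof multiplies it by at most $10/9$.
\end{proof}

\section*{Appendix D: Analysis of Section~\ref{sec:lower}}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Take $d=1$ and $a=\min\{\zeta_0/\sqrt\alpha,R_0\}$. Let $b$ workers follow the protocol with loss $\frac12(w-a)^2$, and the rest with loss $\frac12w^2$. If the first group is Byzantine, then $w^*=0$. If instead $b$ of the others are Byzantine, then $w^*=ab/(m-b)\ge\alpha a$. In both cases $\zeta(\xi)\le\sqrt\alpha a$ and $R(\xi)\le a$. The output has the same distribution in both, so in one of them the expected error is at least $\alpha a/2$.

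(b) Split the workers into $h$ equal groups, and put $a_j=\sqrt\kappa\,e_0+e_j$ for $j\in[h]$, where $e_0,\dots,e_h$ are standard basis vectors. Every worker in group $j$ reports $-a_j$ as both its gradient and its Newton direction.

For $l\in[h]$, define instance $l$ as follows. Group $l$ is Byzantine. The Hessian $H_l$ is the identity on $U_l=\operatorname{span}\{a_j:j\ne l\}$ and $\kappa$ times the identity on $U_l^\perp$. Group $j\ne l$ has the least squares loss $\frac12\|H_l^{1/2}(w-a_j)\|^2$. Since $H_la_j=a_j$, the good reports are truthful. The minimizer $w_l^*$ is the mean of the $a_j$ with $j\ne l$, and $\xi_i=w_l^*-a_j$ in group $j$. Hence $R(\xi)\le1$.

The rule sees the same input in all $h$ instances. For an output $x$, let $D_l=\|x-w_l^*\|_{H_l}$, and let $\bar D$ be the mean of the $D_l$. Since $H_l\succeq I$, we have $|x_0-\sqrt\kappa|\le D_l$. Every $y\in U_l^\perp$ satisfies $\sqrt\kappa\,|\langle y,x\rangle|\le\|y\|D_l$. Taking $y=e_l$ and $y=e_0-\sqrt\kappa\sum_{j=1}^he_j$ gives
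\[
\sqrt\kappa\,|x_l|\le D_l,\qquad\Big|x_0-\sqrt\kappa\sum_{j=1}^hx_j\Big|\le\sqrt{h+1}\,D_l .
\]
Averaging these bounds over $l$ and using $h\ge3$,
\[
\sqrt\kappa\le|\sqrt\kappa-x_0|+\Big|x_0-\sqrt\kappa\sum_{j=1}^hx_j\Big|+\sqrt\kappa\sum_{j=1}^h|x_j|
\le(1+\sqrt{h+1}+h)\bar D\le2h\bar D .
\]
Taking expectations, some instance has $\mathbb ED_l\ge\sqrt\kappa/(2h)=\alpha\sqrt\kappa/2$.

For \alg, the good initial points are the $a_j$ with $j\ne l$. They have mean $w_l^*$ and radius at most $1$ in the $H_l$-norm. Lemma~\ref{lem:agg} and $\gamma\ge1/3$ give $\|w_0-w_l^*\|_{H_l}\le\Gamma\sqrt\alpha\le27C_0\alpha$.
\end{proof}

\end{document}
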